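# A Short Analysis of Greedy Control with Frame-skipping

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that skips frames consults its policy once in $d$ time steps, and holds the chosen action in the meantime. Kalyanakrishnan *et al.* (2021) bound the loss of such an agent when it acts greedily on an approximate action value function. Their bound adds a multiple of the task's "price of inertia" to a term that vanishes as $d$ grows. In this paper, we obtain a bound of this kind from a single telescoping sum. The sum also reveals that the original theorem is false as stated, because it omits the cost of the agent's first decision. With this cost restored, our bound holds on every finite discounted MDP, has a smaller coefficient on the price of inertia, and is attained for all $d$ by a two-state example. We also prove the original inequality on every instance for which some choice of its constants makes it true.

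## 1 Introduction

Agents in reinforcement learning often make decisions less frequently than their environment permits. On Atari games, for instance, it is customary to repeat each action for several frames [1], and the number of repetitions $d$ strongly affects the quality of learned play [2]. Repetition has two opposing effects. A held action can become unsuitable as the state changes. On the other hand, an agent with inaccurate value estimates has fewer occasions to be misled by them.

The main theorem of Kalyanakrishnan *et al.* [3, Section 5.3] quantifies this trade-off. Let $M$ be a Markov Decision Problem (MDP) with discount factor $\gamma$, optimal value function $V^\star$, and price of inertia $\Delta_M$. Let $\hat\pi_d$ choose actions greedily from an estimate $\hat Q$, holding each for $d$ steps. The theorem asserts that for $d\ge1$,

$$\lVert V^\star-V^{\hat\pi_d}\rVert_\infty\le \Delta_M\,C_1(\gamma,d)+\frac{\gamma^d}{1-\gamma^d}\,C_2(M,\hat Q),\tag{1}$$

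where each constant depends only on its displayed arguments.

This assertion cannot be proved in full, since it has counterexamples. In its place we prove, with $\epsilon=\lVert Q^\star-\hat Q\rVert_\infty$, that

$$\lVert V^\star-V^{\hat\pi_d}\rVert_\infty\le \Delta_M\,\frac{1-\gamma^{d-1}}{(1-\gamma)(1-\gamma^d)}+\frac{\gamma^d}{1-\gamma^d}\,2\epsilon+2\epsilon.$$

The final $2\epsilon$ is the cost of the first decision, and no term can be reduced. We also show that (1) can be satisfied exactly when $\Delta_M>0$ or the greedy policy is already optimal.

The argument in [3] passes through an auxiliary MDP, and uses three inductions, an extension from values to action values, and two triangle inequalities. Ours needs none of these. It writes the loss as a sum over time, and observes that each step is either a decision or a repetition.

We review related results in Section 2 and set up notation in Section 3. Section 4 contains the proof, followed by its consequences for (1) and for the choice of $d$. Section 5 concludes. The appendices give the two-state example and locate the error in the original argument.

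## 2 Literature Survey

The problem we study, and the price of inertia itself, are due to Kalyanakrishnan *et al.* [3]. They also bound the loss of the *best* action-repeating policy. That result is unaffected by our correction, and it reappears below as a special case. We are aware of no other proof or correction of their main theorem.

Our telescoping identity is standard: it is the *performance difference lemma* of Kakade and Langford [4], with an optimal policy as the reference. We derive it in place. For $d=1$, our bound reduces to the classical guarantee of $2\epsilon/(1-\gamma)$ for greedy action selection, due to Singh and Yee [5].

The closest argument to ours is that of Metelli *et al.* [6, Theorem 4.1], who compare a policy with its own *persistent* (action-repeating) version. They already separate the time steps that are multiples of $d$ from the rest, and obtain our coefficient of $\Delta_M$, up to a factor of $\gamma$. Their bound is in terms of a discrepancy between transition kernels, and does not involve $\Delta_M$ or $\hat Q$. We apply the same separation to optimal action gaps, which lets one sum account for both repetition and estimation error.

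Losses from temporal aggregation have also been bounded under other assumptions: by Mladenov *et al.* [7] for slowly evolving latent states, and by Li *et al.* [8] for open-loop "chunks" of actions.

## 3 Problem Definition

### 3.1 Background: MDPs

Let $M=(S,A,R,T,\gamma)$ have finite sets of states $S$ and actions $A$, expected rewards $R(s,a)$, and transition probabilities $T(s,a,s')$. As (1) requires, we take $\gamma\in[0,1)$. We use the convention $0^0=1$. The only facts we assume about MDPs are the Bellman optimality equations [9]:

$$Q^\star(s,a)=R(s,a)+\gamma\sum_{s'}T(s,a,s')V^\star(s'),\qquad V^\star(s)=\max_a Q^\star(s,a).\tag{2}$$

The *gap* of action $a$ at state $s$ is

$$g(s,a)=V^\star(s)-Q^\star(s,a)\ge0.$$

### 3.2 Frame-skipping

Given a policy $\pi:S\to A$ and an integer $d\ge1$, let $\pi_d$ be the controller that takes $a_t=\pi(s_t)$ when $d$ divides $t$, and $a_t=a_{t-1}$ otherwise. Its value is

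$$V^{\pi_d}(s)=\mathbb E\Big[\sum_{t\ge0}\gamma^t r_t\;\Big|\;s_0=s\Big].$$

Given any $\hat Q:S\times A\to\mathbb R$, we fix a greedy policy $\hat\pi$, so that $\hat\pi(s)\in\arg\max_a\hat Q(s,a)$. Ties may be broken arbitrarily. Our aim is to bound $\lVert V^\star-V^{\hat\pi_d}\rVert_\infty$.

## 4 Control with Action-repetition

### 4.1 Price of inertia

Taking action $a$ twice from $s$, and behaving optimally afterwards, has value

$$Q^\star(s,a^2)=R(s,a)+\gamma\sum_{s'}T(s,a,s')Q^\star(s',a).$$

The price of inertia [3] is $\Delta_M=\max_{s,a}\{Q^\star(s,a)-Q^\star(s,a^2)\}$. Substituting from (2), we get

$$\Delta_M=\max_{s,a}\;\gamma\sum_{s'}T(s,a,s')\,g(s',a).\tag{3}$$

Thus $\Delta_M$ bounds the discounted expected gap of a repeated action, no matter how that action was first chosen.

### 4.2 Value deficit of an arbitrary policy

The total weight of the repetition steps will be

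$$C(\gamma,d)=\sum_{t\ge1,\ d\nmid t}\gamma^{t-1}=\frac1{1-\gamma}-\frac{\gamma^{d-1}}{1-\gamma^d}=\frac{1-\gamma^{d-1}}{(1-\gamma)(1-\gamma^d)}.$$

**Lemma 1.** *Let $\pi:S\to A$ and $\delta=\max_s g(s,\pi(s))$. For all $d\ge1$ and $s\in S$,*

$$g(s,\pi(s))\;\le\;V^\star(s)-V^{\pi_d}(s)\;\le\;g(s,\pi(s))+\Delta_M\,C(\gamma,d)+\frac{\gamma^d}{1-\gamma^d}\,\delta.$$

*Proof.* Run $\pi_d$ from $s_0=s$. By (2),

$$\mathbb E[g(s_t,a_t)]=\mathbb E[V^\star(s_t)-r_t-\gamma V^\star(s_{t+1})].$$

Multiply by $\gamma^t$ and sum over $t$. Since $V^\star$ is bounded and $\gamma<1$, the right side telescopes, leaving

$$V^\star(s)-V^{\pi_d}(s)=\sum_{t\ge0}\gamma^t\,\mathbb E[g(s_t,a_t)].$$

Every term is non-negative, and the term for $t=0$ is $g(s,\pi(s))$. This gives the lower bound. For $t\ge1$ there are two cases.

- If $d\mid t$, then $a_t=\pi(s_t)$, so the term is at most $\gamma^t\delta$.
- If $d\nmid t$, then $a_t=a_{t-1}$. Conditioning on $(s_{t-1},a_{t-1})$ and using (3), the term is at most $\gamma^{t-1}\Delta_M$.

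Adding these estimates gives the upper bound. ∎

For an optimal $\pi$ we have $\delta=0$, so some action-repeating policy loses at most $\Delta_M C(\gamma,d)$. This recovers the value-deficit lemma of [3, Section 5.2].

### 4.3 Analysis of greedy control

We can now state the main result. Part (a) is the corrected bound, while parts (b) and (c) determine exactly when (1) holds.

**Theorem 2.** *Fix $M$, $\hat Q$, and a greedy policy $\hat\pi$. Let $\epsilon=\lVert Q^\star-\hat Q\rVert_\infty$ and $\delta=\max_s g(s,\hat\pi(s))$.*

*(a) We have $\delta\le2\epsilon$, and for all $d\ge1$,*

$$\lVert V^\star-V^{\hat\pi_d}\rVert_\infty\le\Delta_M\,C(\gamma,d)+\frac{\delta}{1-\gamma^d}\le\Delta_M\,C(\gamma,d)+\frac{2\epsilon}{1-\gamma^d}.$$

*(b) If $\delta=0$ or $\Delta_M>0$, then (1) holds for all $d\ge1$ with $C_1=C(\gamma,d)+d$. Here $C_2=0$ if $\delta=0$, and $C_2=\delta\,(1+\gamma^{-\delta/\Delta_M})$ otherwise.*

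*(c) If $\delta>0$ and $\Delta_M=0$, then no choice of $C_1$ and $C_2$ makes (1) hold for all $d\ge1$.*

*Proof.* (a) For every $s$, greediness gives

$$V^\star(s)\le\max_a\hat Q(s,a)+\epsilon=\hat Q(s,\hat\pi(s))+\epsilon\le Q^\star(s,\hat\pi(s))+2\epsilon.$$

Hence $\delta\le2\epsilon$. Now apply Lemma 1, using $g(s,\hat\pi(s))\le\delta$.

(b) The case $\delta=0$ follows from (a). Otherwise $\Delta_M>0$, which by (3) forces $\gamma>0$. In (a), write $\frac{\delta}{1-\gamma^d}=\delta+\frac{\gamma^d}{1-\gamma^d}\delta$. The lone $\delta$ is at most $d\Delta_M$ when $d\ge\delta/\Delta_M$. For smaller $d$, it is at most $\delta\gamma^{d-\delta/\Delta_M}\le\frac{\gamma^d}{1-\gamma^d}\,\delta\gamma^{-\delta/\Delta_M}$.

(c) By Lemma 1, the left side of (1) is at least $\delta$ for every $d$. The right side tends to $0$ as $d\to\infty$. ∎

The bound in (a) cannot be improved. Appendix A gives the construction.

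**Proposition 3.** *For all $\gamma\in(0,1)$, $\Delta\ge0$, and $\epsilon\ge0$, there exist a two-state MDP $M$, an estimate $\hat Q$, and a greedy policy $\hat\pi$ with $\Delta_M=\Delta$, $\lVert Q^\star-\hat Q\rVert_\infty=\epsilon$, and $\delta=2\epsilon$, such that for every $d\ge1$,*

$$\lVert V^\star-V^{\hat\pi_d}\rVert_\infty=\Delta\,C(\gamma,d)+\frac{2\epsilon}{1-\gamma^d}.$$

**Status of the original statement.** Taking $\Delta=0$ and $\epsilon>0$ in Proposition 3 produces an instance of case (c), and so refutes (1).

Even if we exclude $\Delta_M=0$, the constant $C_1$ has to grow without bound, as it does in (b). To see this, fix $\gamma\in(0,1)$ and suppose one function $C_1$ serves all tasks with $\Delta_M>0$. Proposition 3 with $\epsilon=1/2$ gives $\liminf_{d\to\infty}C_1(\gamma,d)\ge1/\Delta$ for every $\Delta>0$. Hence $C_1(\gamma,d)\to\infty$. The constants arising in [3] are

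$$C_1=C(\gamma,d)\,\frac{1+\gamma^d}{1-\gamma^d},\qquad C_2=2\epsilon.$$

This $C_1$ is bounded in $d$, so these constants also fail on some tasks with $\Delta_M>0$. Part (b) rescues the form of (1) only by inflating its constants, and part (a) is the informative statement.

Two other readings of (1) follow directly from our results.

- If the loss is measured *after* committing to the first action, the original constants are valid, and $C_1$ can even be reduced. Indeed, Lemma 1 and $\delta\le2\epsilon$ give
$$Q^\star(s,\hat\pi(s))-V^{\hat\pi_d}(s)\le\Delta_M\,C(\gamma,d)+\frac{\gamma^d}{1-\gamma^d}\,2\epsilon.$$
- If $C_2$ is allowed to depend on $d$, then for $\gamma>0$, part (a) is (1) with $C_1=C(\gamma,d)$ and $C_2=2\epsilon/\gamma^d$.

**Effect of $d$.** For $\gamma>0$, the final bound in (a) equals

$$\frac{\Delta_M}{\gamma(1-\gamma)}+\frac{2\epsilon-\Delta_M/\gamma}{1-\gamma^d}.$$

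Repetition therefore improves the worst-case guarantee precisely when $\Delta_M<2\gamma\epsilon$. This supports the view in [3] that frame-skipping can help when inertia is cheap and estimates are poor. However, the expression is monotone in $d$. A preference for intermediate values of $d$, as seen in the experiments of [3], is thus not explained by the worst case at fixed $\Delta_M$ and $\epsilon$.

## 5 Conclusion

In this paper, we bound the loss of greedy control with frame-skipping by adding up action gaps along a trajectory. Each decision contributes at most $2\epsilon$, and each repetition at most $\Delta_M$, suitably discounted. The resulting bound is exact in the worst case. It corrects the main theorem of [3], and yields that theorem's inequality wherever the inequality can hold. Our analysis treats $\hat Q$ as given, and leaves open how the accuracy of a learned $\hat Q$ varies with $d$.

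## References

[1] V. Mnih *et al.* Human-level control through deep reinforcement learning. *Nature*, 518:529–533, 2015.

[2] A. Braylan, M. Hollenbeck, E. Meyerson, and R. Miikkulainen. Frame skip is a powerful parameter for learning to play Atari. In *AAAI Workshops*, 2015.

[3] S. Kalyanakrishnan, S. Aravindan, V. Bagdawat, V. Bhatt, H. Goka, A. Gupta, K. Krishna, and V. Piratla. An analysis of frame-skipping in reinforcement learning. arXiv:2102.03718, 2021.

[4] S. Kakade and J. Langford. Approximately optimal approximate reinforcement learning. In *Proc. ICML*, 2002.

[5] S. P. Singh and R. C. Yee. An upper bound on the loss from approximate optimal-value functions. *Machine Learning*, 16(3):227–233, 1994.

[6] A. M. Metelli, F. Mazzolini, L. Bisi, L. Sabbioni, and M. Restelli. Control frequency adaptation via action persistence in batch reinforcement learning. In *Proc. ICML*, 2020. arXiv:2002.06836.

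[7] M. Mladenov, O. Meshi, J. Ooi, D. Schuurmans, and C. Boutilier. Advantage amplification in slowly evolving latent-state environments. arXiv:1905.13559, 2019.

[8] Q. Li, S. Park, and S. Levine. Decoupled Q-chunking. arXiv:2512.10926, 2025.

[9] M. L. Puterman. *Markov Decision Processes*. Wiley, 1994.

## A Proof of Proposition 3

Take $S=\{0,1\}$ and $A=\{0,1,\text{idle}\}$, with deterministic transitions. From state $s\in S$, the actions behave as follows.

| Action $a$ | Next state | $R(s,a)$ | $\hat Q(s,a)$ |
|---|---|---|---|
| $1-s$ | $1-s$ | $-2\epsilon$ | $-\epsilon$ |
| $s$ | $s$ | $-\Delta/\gamma$ | $-\Delta/\gamma-\epsilon$ |
| idle | $s$ | $0$ | $-\epsilon$ |

No reward is positive, and idling earns $0$. Hence $V^\star=0$, $Q^\star=R$, and $g=-R$. The table then shows that $\lVert Q^\star-\hat Q\rVert_\infty=\epsilon$.

An action $a\in\{0,1\}$ always leads to state $a$, where its gap is $\Delta/\gamma$. Idling has gap $0$ everywhere. By (3), $\Delta_M=\Delta$.

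The policy $\hat\pi(s)=1-s$ is greedy for $\hat Q$, and has $\delta=2\epsilon$. Under $\hat\pi_d$, the agent receives $-2\epsilon$ when $d\mid t$, and $-\Delta/\gamma$ at every other step. From either state, its loss is therefore

$$2\epsilon\sum_{t\ge0,\ d\mid t}\gamma^t+\frac{\Delta}{\gamma}\sum_{t\ge1,\ d\nmid t}\gamma^t=\frac{2\epsilon}{1-\gamma^d}+\Delta\,C(\gamma,d).\qquad∎$$

The tie in $\hat Q$ is inessential. Adding any $\eta>0$ to $\hat Q(s,1-s)$ makes $\hat\pi$ the unique greedy policy. The loss is unchanged, and the estimation error becomes $\epsilon+\eta$.

## B The Error in the Original Argument

The proof in [3] relies on a lemma stating that a policy greedy for an $\epsilon$-approximation of $Q^\star$ loses at most $2\epsilon\gamma/(1-\gamma)$. Proposition 3 with $d=1$ and $\epsilon>0$ gives the larger loss $2\epsilon/(1-\gamma)$.

The faulty step is the fourth inequality of the display in [3, Appendix D]. It replaces $\hat\pi$ by an optimal policy inside an expression of the form $R+\gamma T\hat Q$. This would be justified if $\hat\pi$ were chosen by one-step look-ahead using the true model, but $\hat\pi(s)$ only maximises $\hat Q(s,\cdot)$.

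Substituting the correct bound of Singh and Yee [5] into the remainder of that proof yields

$$\Delta_M\,C(\gamma,d)\Big(1+\frac{2}{1-\gamma^d}\Big)+\frac{2\epsilon}{1-\gamma^d}.$$

Its coefficient of $\Delta_M$ is at least three times the one in Theorem 2(a).
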